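# SHARP GENERIC CONVERGENCE EXPONENTS FOR NONCONVEX STOCHASTIC PROGRAMS WITH CONSTRAINTS IN EXPECTATIONS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

The statistical (sample average) method is studied for nonconvex programs with inequality and equality constraints in expectations. No constraint qualification or growth condition is imposed. Instead, the right-hand sides and the tolerance ε are generic. The integrands are Lipschitz, with second moments, on a polytope in $R^n$, $n\ge2$, and there are $m<n$ equalities. For each Hölder smoothness $k\ge1$ of the expectations we find the worst-case convergence exponents of the optimal value and of the ε-optimal set. Below the smoothness required by Sard's theorem the exponents can depend on the dimension. If $m\ge2$ and $k<(n-m+2)/2$, the method can fail altogether.

## CONTENTS

1. Introduction
2. Definitions, auxiliary results
3. The statistical method, stability of the parametric problem
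4. The rate of convergence
5. Sharpness, failure of consistency

References

## 1. Introduction

Ermoliev and Norkin [7] introduced normalized convergence in order to obtain rates for the statistical method without differentiability conditions that are hard to check. For convex programs they proved that the ε-optimal sets built from $s$ observations converge in the Hausdorff metric with rate $s^{-1/2}$. They gave no rate for these sets in the nonconvex case, and left constraints in expectations to be treated under regularity assumptions.

In this paper we drop both convexity and regularity. Consider a program with $n\ge2$ variables ranging over a polytope, any finite number of inequalities, and $m<n$ equalities. The integrands satisfy the Lipschitz and moment assumption of [7], and their expectations have Hölder smoothness $k\ge1$. The value $k=1$ adds no assumption. Put

$$d=n\ \text{ if } m=0,\qquad d=n-m+1\ \text{ if } m\ge1 .$$

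If the right-hand sides and ε are drawn from any density for which the program is feasible, the following rates hold (Theorem 4.11).

| Equalities | Smoothness | Optimal value | ε-optimal set |
|---|---|---|---|
| any $m$ | $k\ge d$ | $s^{-1/2}$ | $s^{-1/2}$ |
| $m=0$ | $k<d$ | $s^{-1/2}$ | $s^{-1/(2n)}$ |
| $m\ge1$ | $d-1\le k<d$ | $s^{-k/(2d)}$ | $s^{-1/(2d)}$ |
| $m\ge1$ | $k<d-1$ | $s^{-k/(2d)}$ | $s^{-k/(2d(d-1))}$ |

For $m\ge2$ the last two rows require $k\ge(d+1)/2$. For almost every fixed feasible choice of the parameters, the same rates hold up to a power of $\log s$. The first row is essentially classical and the second has an elementary proof. The main work concerns the last two.

No exponent in the table can be improved, either for the statistical method or, in the local minimax sense, for any other estimator (Theorem 5.14). The threshold $(d+1)/2$ is exact: below it a feasible program may have only infeasible sample problems (Theorem 5.15). For $n\ge3$ the rate $s^{-1/(2n)}$ already occurs for a separable piecewise quadratic integrand (Remark 5.17).

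## 2. Definitions, auxiliary results

**Definition 2.1** [7]. Random errors $\xi_s\in[0,+\infty]$ are normalized convergent to zero with rate $1/\nu_s$, where $\nu_s\to\infty$, if for some distribution function $H$

$$\liminf_{s\to\infty}P\{\nu_s\xi_s<t\}\ge H(t)\qquad\forall\, t .$$

Equivalently, $\lim_{t\to\infty}\limsup_s P\{\nu_s\xi_s\ge t\}=0$. We then write $\xi_s=O_P(1/\nu_s)$.

**Definition 2.2.** Let $k=j+\tau\ge1$, where $j$ is an integer and $0<\tau\le1$. A map is *$k$-smooth* on a set if it extends to a neighbourhood with continuous derivatives up to order $j$, those of order $j$ being Hölder with exponent $\tau$.

Thus 1-smooth means Lipschitz, and 2-smooth means that the gradient is Lipschitz.

Lebesgue measure is denoted by mes. Distances between decisions are Euclidean, while vectors of function values carry the maximum norm. Adding a number to a vector means adding it to every coordinate. Polytopes are convex and compact. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We put

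$$\Delta(A,B)=\sup_{x\in A}\operatorname{dist}(x,B),\qquad \rho_H(A,B)=\max(\Delta(A,B),\Delta(B,A)),$$

with $\Delta(\emptyset,B)=0$ and $\operatorname{dist}(x,\emptyset)=+\infty$.

We use Moreira's form of Sard's theorem and the Poincaré–Miranda theorem.

**Theorem 2.3** [13]. Let $H$ be a $k$-smooth map from an open subset of $R^e$ into $R^l$, where $k>1$, and let $0\le j<\min(e,l)$. The image of the set where $\operatorname{rank}DH\le j$ has zero Hausdorff measure of dimension $j+(e-j)/k$.

**Theorem 2.4** [12]. A continuous map from a box in $R^m$ into $R^m$ has a zero if, for each $i$, its $i$-th component is nonpositive on the lower face and nonnegative on the upper face orthogonal to the $i$-th axis.

Each point $x$ of a polytope $X\subset R^n$ lies in the relative interior of exactly one face, possibly $X$ itself. By the *rank of $H$ at $x$* we mean the rank of its derivative along that face. Faces of dimension less than $l$ have null images in $R^l$. Applying Theorem 2.3 to the other faces gives, for $k>1$ and $0\le j<l$,

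$$\operatorname{mes}H(\{x\in X:\ \text{rank of } H \text{ at } x\le j\})=0\qquad\text{if } k(l-j)\ge n-j. \tag{1}$$

**Lemma 2.5.** Let $H:X\to R^l$ be $k$-smooth on a polytope $X$, where $k>1$, and have rank $l$ at $x_0$. Then there are a cube $B$ centred at $H(x_0)$, a polytope $Y\subset R^{n-l}$, and a $k$-smooth map $\Psi$ of $B\times Y$ onto a neighbourhood of $x_0$ in $X$, such that $H(\Psi(\xi,z))=\xi$.

**Proof.** Choose an $l$-dimensional subspace, parallel to the face of $x_0$, on which $DH(x_0)$ is invertible. Let $z(x)$ be the component of $x-x_0$ in a complementary subspace. Near $x_0$, the condition $x\in X$ says exactly that $z(x)$ belongs to a certain polyhedral cone. Take for $\Psi$ the local inverse of $x\mapsto(H(x),z(x))$, and for $Y$ the intersection of the cone with a small cube. ■

We call $\Psi$ a *chart*. For $l=0$ and any $k\ge1$ we use the identity chart, with $Y=X$.

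In the next two statements $Y\subset R^d$ is a polytope, $1\le k<d$, $T>0$, and $\phi$ is the maximum of finitely many $k$-smooth functions on $Y$. Constants depend only on $Y,k,T$, the number of these functions, and a bound for their Hölder norms.

The *depth* of a connected component $A$ of a sublevel set $\{\phi\le t\}$ is $t-\min_A\phi$. We count deep components by Yomdin's method of local polynomial approximation [20]. Related counts for a single smooth function are in [4].

**Lemma 2.6.** Let $Q$ be the intersection of $Y$ with a coordinate cube of side at most $r$, and let $0<r,\eta\le1$. For $|t|\le T$, the number of components of $Q\cap\{\phi\le t\}$ of depth at least $\eta$ is bounded by a function $n_Q(t)$ with

$$\int_{-T}^T n_Q(t)\,dt\le C\,(1+r^d\eta^{1-d/k}).$$

**Proof.** Fix $h>0$. A grid of mesh $\kappa h^{1/k}$ cuts $Q$ into at most $C(1+r^dh^{-d/k})$ closed cells $R$. On each cell, replace the functions defining $\phi$ by their Taylor polynomials of degree less than $k$. For small $\kappa$, the maximum $\phi_R$ of these polynomials satisfies $|\phi-\phi_R|\le h/2$ on $R$.

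The set of local minimizers of $\phi_R$ on $R$ belongs to a fixed semialgebraic family. It therefore has at most $C$ connected components [6, Ch. 2–3], which we call *bottoms*. A function on a subset of $R^d$ has only countably many local minimum values. Hence $\phi_R$ is constant on each bottom.

Let $A$ be a component of $Q\cap\{\phi\le t\}$ with depth in $[h,2h)$. Let $z$ minimize $\phi$ on $A$, and let $R$ be a cell containing $z$. Denote by $A'$ the component of $\{x\in R:\phi_R(x)\le\phi_R(z)\}$ that contains $z$. On $A'$ we have $\phi\le\phi(z)+h\le t$, so $A'\subset A$.

This sublevel set of $\phi_R$ has finitely many components, so a minimizer of $\phi_R$ on $A'$ is a local minimizer on $R$. The bottom through it lies in $A'$, and the value of $\phi_R$ there belongs to $[t-3h,t]$. Different components $A$ give different bottoms.

Thus the number of components with depth in $[h,2h)$ is at most the number of bottoms with value in $[t-3h,t]$. The integral of the latter number over $t$ is at most $Ch(1+r^dh^{-d/k})$. Sum over those $h=\eta,2\eta,4\eta,\dots$ that do not exceed $T-\min\phi$, and use $k<d$. ■

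The following theorem takes the place of a constraint qualification. Near an approximate solution of the system $\phi\le t$, $\gamma=\tau$, it finds a path that crosses the equation while satisfying the inequality with slack.

**Theorem 2.7.** Let $\gamma:Y\to R^1$ be Lipschitz, and let $0<\delta,\eta,r\le1$. There are sets $E_t\subset R^1$, $|t|\le T$, with $\operatorname{mes}E_t\le\mu(t)$ and

$$\int_{-T}^T\mu(t)\,dt\le C\,(\eta r^{1-d}+\delta r^{-d}+\delta\eta^{1-d/k}),$$

that have the following property. If $\tau\notin E_t$ and $z\in Y$ satisfies

$$\phi(z)\le t+\eta,\qquad |\gamma(z)-\tau|\le\delta,$$

then there is a path in $Y$, within distance $r$ of $z$, on which $\phi\le t-\eta$ and at whose ends $\gamma$ equals $\tau-\delta$ and $\tau+\delta$. Here $C$ also depends on the Lipschitz constant of $\gamma$.

**Proof.** Cut $Y$ by a grid into at most $Cr^{-d}$ closed cells $Q$ of diameter at most $r$. Let $J_Q(t)$ be the closed $\delta$-neighbourhood of $\gamma(Q\cap\{\phi\le t\})$. These sets increase with $t$ and have measure at most $Cr+2\delta$. For each $Q$, include in $E_t$:

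1) the set $J_Q(t+\eta)\setminus J_Q(t-3\eta)$;

2) the closed $\delta$-neighbourhoods of the endpoints of the intervals $\gamma(A)$, where $A$ runs over the components of $Q\cap\{\phi\le t-2\eta\}$ of depth at least $\eta$.

By monotonicity, the measure of the first set has integral at most $4\eta(Cr+2\delta)$. The measure of the second is at most $4\delta\, n_Q(t-2\eta)$. Apply Lemma 2.6 with $T+2$ in place of $T$ and sum over $Q$. This gives the stated bound.

Now let $\tau$ and $z$ be as in the theorem, with $z\in Q$. Then $\tau\in J_Q(t+\eta)$, and so $\tau\in J_Q(t-3\eta)$ by 1). Hence $\tau$ is within $\delta$ of one of the intervals $\gamma(A)$ in 2). It is farther than $\delta$ from both endpoints, so $[\tau-\delta,\tau+\delta]\subset\gamma(A)$.

The connected set $A$ lies in $Q\cap\{\phi<t-\eta\}$, which is relatively open in the convex set $Q$. Any two points of $A$ can therefore be joined by a path in that open set. ■

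## 3. The statistical method, stability of the parametric problem

Let $X\subset R^n$ be compact, with $n\ge2$. Consider the problem

$$\text{minimize } F_0(x)\quad\text{subject to}\quad x\in X,\quad F_i(x)\le b_i\ \ (1\le i\le p),\quad G(x)=c, \tag{2}$$

where $F_i(x)=Ef_i(x,\theta)$, $G(x)=Eg(x,\theta)\in R^m$, $p\ge0$ and $0\le m<n$. Write $\Phi=(F_0,\dots,F_p)$ and $u=(\Phi,G)$.

The statistical method replaces the expectations by averages over iid observations $\theta_1,\dots,\theta_s$. This changes the data $u$ into $u+y_s$. Following [7], we first study the problem with data $u+y$, where $y$ is an arbitrary continuous perturbation with uniform norm $\|y\|$.

Let $F^*(y)$ be its optimal value, equal to $+\infty$ if it is infeasible. Let $X^*_\varepsilon(y)$ be the set of its feasible points with objective at most $F^*(y)+\varepsilon$. We omit the argument when $y=0$. The parameter $\lambda=(b,c,\varepsilon)$ ranges over

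$$\Lambda=\{(b,c,\varepsilon):\ \text{problem (2) is feasible},\ \varepsilon>0\}.$$

For convex problems, Lipschitz stability of ε-optimal sets is proved in [7] and [2]. Asymptotics of optimal values under regularity assumptions are in [17]. For nonconvex problems, rates for feasible or optimal sets have been obtained from metric regularity [15] or from growth conditions [5], [14]. Equality constraints are handled in [11] by relaxing them. Regularity holds generically for sufficiently smooth data [18] and for semialgebraic inequality systems [3], but an expectation need not belong to either class.

Some parameters must be excluded even for consistency, although [7, Theorem 4.13] is stated without exceptions. If $F^*+\varepsilon$ is the value at a strict local minimizer, an arbitrarily small perturbation can remove this isolated point from $X^*_\varepsilon$.

We consider three cases and assign exponents $\alpha,\beta$ to each. The number $d$ is defined in the Introduction.

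**A.** $m=0$, $X$ is any compact set, and $u$ is continuous. Put $\alpha=1$ and $\beta=1/n$.

**B.** $m\ge1$, $X$ is a polytope, and $u$ is $k$-smooth with $1\le k<d$. If $m\ge2$, assume also $k\ge(d+1)/2$. Put

$$\alpha=\frac kd,\qquad \beta=\min\Big(\frac1d,\ \frac{k}{d(d-1)}\Big).$$

**S.** $X$ is a polytope, and $u$ is $k$-smooth with $k\ge d$. Put $\alpha=\beta=1$.

For $w\in R^{p+1}$ and $y=(y_\Phi,y_G)$ define

$$S(w,c;y)=\{x\in X:\ (\Phi+y_\Phi)(x)\le w,\ (G+y_G)(x)=c\},$$

$$\omega(w,c;\delta,\eta)=\sup_{\|y\|,\|y'\|\le\delta}\Delta\big(S(w+\eta,c;y),\,S(w-\eta,c;y')\big).$$

The map $S$ has closed graph, so it is Borel as a map into the compact subsets of $X$. The optimal value is lower semicontinuous in $(b,c,y)$. Consequently the errors considered below are Borel. Their suprema over perturbations have analytic superlevel sets and are Lebesgue measurable. When $m=0$, the variable $c$ is absent.

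**Theorem 3.8.** Assume A or B. Almost every $c_0$ has a bounded neighbourhood $\Gamma$ such that, for each $T>0$,

$$\operatorname{mes}\{(w,c):|w|\le T,\ c\in\Gamma,\ \omega(w,c;\delta,\eta)>r\}\le C\,(\eta r^{m-n}+\delta r^{-d}) \tag{3}$$

whenever $0<\delta,r\le1$ and $\delta^\alpha\le\eta\le1$. The constant $C$ does not depend on $\delta,\eta,r$.

**Proof.** Note that $\delta\le\eta$. Write $w=\bar w+t$, where $t$ is the zeroth coordinate of $w$.

*Case A.* Fix $\bar w$ and put $\phi=\max_i(\Phi_i-\bar w_i)$. Then

$$S(w+\eta;y)\subset\{\phi\le t+2\eta\},\qquad S(w-\eta;y')\supset\{\phi\le t-2\eta\}.$$

Cover $X$ by $Cr^{-n}$ compact subsets $Q$ of diameter at most $r$. If $\omega>r$, some $Q$ meets the first sublevel set and misses the second. Hence $|t-\min_Q\phi|\le2\eta$. These values of $t$ have measure at most $C\eta r^{-n}$. Integration over $\bar w$ gives (3).

*Case B.* If $m\ge2$, apply (1) to $G$ with $j=m-2$. Its condition is exactly $2k\ge d+1$. Thus, for almost every $c_0$, the rank of $G$ is at least $m-1$ at every point of $G^{-1}(c_0)$. At each such point apply Lemma 2.5 to suitable $m-1$ components of $G$. If $m=1$, use the identity chart.

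In each chart, after reordering the components, we have

$$G(\Psi(\xi,z))=(\xi,\gamma(\xi,z)),\qquad \xi\in B\subset R^{m-1},\quad z\in Y\subset R^d .$$

Split $c=(c',\tau)$ accordingly. By compactness there are finitely many charts, a number $\delta_0>0$ and a bounded neighbourhood $\Gamma$ of $c_0$ such that, for all $c\in\Gamma$:

- the charts cover $\{x\in X:|G(x)-c|\le\delta_0\}$;
- each cube $B$ contains $\{\xi:|\xi-c'|\le\delta_0\}$.

Let $L\ge1$ be a common Lipschitz constant of $\Psi$, $\Phi\circ\Psi$ and $\gamma$, in each of the variables $\xi$ and $z$. We may assume that $\delta\le\delta_0$, $3L\eta\le1$ and $4L\delta\le r$. Otherwise (3) holds by increasing $C$.

Fix a chart, $c'$ and $\bar w$. Apply Theorem 2.7 to

$$\phi(z)=\max_i\big(\Phi_i(\Psi(c',z))-\bar w_i\big)\quad\text{and}\quad\gamma(c',\cdot),$$

with $(2L\delta,\,3L\eta,\,r/(2L))$ in place of $(\delta,\eta,r)$. Its constants are uniform in $c'$ and $\bar w$.

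Suppose that $\tau\notin E_t$, that $\|y\|,\|y'\|\le\delta$, and that $x=\Psi(\xi,z)$ belongs to $S(w+\eta,c;y)$. Then $|\xi-c'|\le\delta$, and therefore

$$\phi(z)\le t+3L\eta,\qquad|\gamma(c',z)-\tau|\le2L\delta .$$

Let $z(v)$, $0\le v\le1$, be the path given by Theorem 2.7. On the box $\{|\xi'-c'|\le\delta\}\times[0,1]$ consider the map

$$(\xi',v)\longmapsto (G+y'_G)\big(\Psi(\xi',z(v))\big)-c .$$

Its first $m-1$ components differ from $\xi'-c'$ by at most $\delta$. Its last component differs by at most $2L\delta$ from $\gamma(c',z(v))-\tau$, which equals $-2L\delta$ at $v=0$ and $2L\delta$ at $v=1$. By Theorem 2.4 the map has a zero. The corresponding point $x'\in X$ satisfies

$$(\Phi+y'_\Phi)(x')\le w-3L\eta+L\delta+\delta\le w-\eta,\qquad |x'-x|\le2L\delta+r/2\le r .$$

Hence $x$ is within distance $r$ of $S(w-\eta,c;y')$.

It follows that $\omega>r$ is possible only if $\tau\in E_t$ for one of the charts. By Fubini's theorem the measure in (3) is at most $C(\eta r^{1-d}+\delta r^{-d}+\delta\eta^{1-d/k})$. Here $1-d=m-n$, and the last term is at most $\eta$ because $\eta\ge\delta^{k/d}$. ■

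The next statement is the familiar generic regularity argument (compare [18]), with Theorem 2.3 supplying the borderline smoothness.

**Theorem 3.9.** Assume S. For almost every $(w,c)$ we have $\omega(w,c;\eta,\eta)=O(\eta)$ as $\eta\to0$.

**Proof.** Let $I\subset\{0,\dots,p\}$ and $l=|I|+m\ge1$. Then $n-l+1\le d\le k$. By (1), for almost every $(w,c)$ the map $(\Phi_I,G)$ has rank $l$ wherever it equals $(w_I,c)$. Fix $(w,c)$ with this property for every $I$.

If the assertion fails, there are $\eta_j\to0$, perturbations $y_j,y_j'$ of norm at most $\eta_j$, and points $x_j\in S(w+\eta_j,c;y_j)$ such that

$$\operatorname{dist}\big(x_j,S(w-\eta_j,c;y'_j)\big)/\eta_j\to\infty .$$

We may assume that $x_j\to x_0\in S(w,c;0)$. Let $I$ index the inequalities active at $x_0$, and take a chart for $(\Phi_I,G)$ at $x_0$.

Lower the $\Phi_I$-coordinates of $x_j$ by $4\eta_j$. If $m\ge1$, use Theorem 2.4 to choose the $G$-coordinates within $\eta_j$ of $c$ so that the equalities perturbed by $y_j'$ hold. The point has moved by $O(\eta_j)$. The inequalities outside $I$ have slack at $x_0$, so for large $j$ the new point lies in $S(w-\eta_j,c;y'_j)$. This is a contradiction. ■

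Put

$$R_0(\lambda,\delta)=\sup_{\|y\|\le\delta}|F^*(y)-F^*|,\qquad R_1(\lambda,\delta)=\sup_{\|y\|\le\delta}\rho_H(X^*_\varepsilon(y),X^*_\varepsilon).$$

**Theorem 3.10.** Assume A, B or S.

1) For every probability measure $\pi$ with a density on $\Lambda$,

$$\lim_{K\to\infty}\ \limsup_{\delta\to0}\ \pi\{R_0>K\delta^\alpha\ \text{ or }\ R_1>K^2\delta^\beta\}=0 .$$

2) For almost every $\lambda\in\Lambda$, as $\delta\to0$:

- under S, $R_0=O(\delta)$ and $R_1=O(\delta)$;
- under A, $R_0=O(\delta)$ and $R_1=O(\delta^{1/n}|\log\delta|^{\ell})$ for every $\ell>1/n$;
- under B, $R_0=O(\delta^\alpha|\log\delta|^3)$ and $R_1=O(\delta^\beta|\log\delta|^3)$.

**Proof.** Put $w=(F^*+\varepsilon,b)$. The map $\lambda\mapsto(w,c)$ is injective and preserves measure, since for fixed $(b,c)$ it is a translation in ε. If $R_0\le\eta$, then for all $\|y\|\le\delta$

$$S(w-\eta,c;y)\subset X^*_\varepsilon(y)\subset S(w+\eta,c;y).$$

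Therefore

$$R_0(\lambda,\delta)\le\eta\quad\Longrightarrow\quad R_1(\lambda,\delta)\le\omega(w,c;\delta,\eta). \tag{4}$$

*Case S.* For almost every $(b,c)$, Theorem 3.9 applies at $((a,b),c)$ for some $a>\max F_0+2$. The zeroth inequality is then redundant, so the feasible set of (2) moves by $O(\delta)$. Since $F_0$ is Lipschitz, $R_0=O(\delta)$. Now (4) and Theorem 3.9 give $R_1=O(\delta)$ almost everywhere. This proves 2), and 1) follows.

*Cases A and B.* Up to a null set, $\Lambda$ is covered by countably many bounded measurable sets $\Lambda'$, on each of which $c$ stays in one neighbourhood $\Gamma$ from Theorem 3.8. Fix one of them. Let $K\ge1$, and let $\delta$ be so small that

$$\eta=K\delta^\alpha\ \le\ r=K^2\delta^\beta\ <1 .$$

If $R_0>\eta$, choose $\|y\|\le\delta$ with $|F^*(y)-F^*|>\eta$. For every $a$ in one of the intervals $(F^*-\eta,F^*)$ and $(F^*,F^*+\eta)$, exactly one of the sets $S((a,b),c;0)$ and $S((a,b),c;y)$ is empty. For these $a$,

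$$\omega((a,b),c;\delta,\delta^\alpha)=+\infty .$$

Apply (3) with $(\delta,\delta^\alpha,1)$ in place of $(\delta,\eta,r)$. Fubini's theorem gives

$$\operatorname{mes}\{\lambda\in\Lambda':R_0>\eta\}\le C\delta^\alpha/\eta=C/K .$$

Next, $(n-m)\beta\le\alpha$ and $d\beta\le1$. Hence both $\eta r^{m-n}$ and $\delta r^{-d}$ are at most $1/K$. By (3) and (4),

$$\operatorname{mes}\{\lambda\in\Lambda':R_0>K\delta^\alpha\ \text{ or }\ R_1>K^2\delta^\beta\}\le C/K . \tag{5}$$

Finitely many sets $\Lambda'$ carry all but an arbitrarily small part of $\pi$. So (5) and absolute continuity give 1).

Take $\delta=2^{-j}$ and $K=j^{3/2}$ in (5). The Borel–Cantelli lemma and monotonicity in $\delta$ give 2) under B.

Under A, let $v(b)$ be the unperturbed optimal value. Then

$$v(b+\delta)-\delta\le F^*(y)\le v(b-\delta)+\delta .$$

The function $t\mapsto v(b+t)$ is monotone, hence differentiable at almost every point where it is finite. Thus $R_0=O(\delta)$ almost everywhere on $\Lambda$.

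Finally, take $\delta=\eta=2^{-j}$ and $r=2^{-j/n}j^\ell$ in (3). The resulting bounds $Cj^{-n\ell}$ are summable. Therefore $\omega(w;\eta,\eta)=O(\eta^{1/n}|\log\eta|^\ell)$ for almost every $w$, and (4) completes the proof. ■

## 4. The rate of convergence

We use the assumption under which the convex result of [7] was proved.

**C.** Each scalar integrand $f$ among $f_0,\dots,f_p,g_1,\dots,g_m$ is measurable in $\theta$ and satisfies

$$|f(x,\theta)-f(x',\theta)|\le L(\theta)|x-x'|\qquad\forall\,x,x'\in X,$$

where $EL^2(\theta)<\infty$. Moreover, $Ef^2(x,\theta)<\infty$ for some $x\in X$.

Under C the expectations are Lipschitz. By the Jain–Marcus theorem [9], each component of $\sqrt s\,y_s$ converges in distribution in $C(X,R^1)$ to a Gaussian element. Write $F_s^*=F^*(y_s)$ and $X^*_{\varepsilon s}=X^*_\varepsilon(y_s)$.

**Theorem 4.11.** Assume C and one of A, B, S, with the corresponding exponents $\alpha,\beta$.

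1) If $\lambda$ is random and has a density on $\Lambda$, then

$$|F_s^*-F^*|=O_P(s^{-\alpha/2}),\qquad \rho_H(X^*_{\varepsilon s},X^*_\varepsilon)=O_P(s^{-\beta/2}).$$

2) For almost every fixed $\lambda\in\Lambda$, these rates hold unchanged under S. Under A, they hold with the second rate multiplied by $(\log s)^\ell$, for any $\ell>1/n$. Under B, they hold with both rates multiplied by $(\log s)^3$.

In both 1) and 2), the sample problem is feasible with probability tending to one.

**Proof.** For $M>0$ put $\delta=M/\sqrt s$. On the event $\{\sqrt s\|y_s\|\le M\}$, the two errors are at most $R_0(\lambda,\delta)$ and $R_1(\lambda,\delta)$. The probability of the complementary event tends to zero as $M\to\infty$, uniformly in $s$. Both assertions now follow from Theorem 3.10. An infeasible sample problem has infinite error, which gives the last statement. ■

## 5. Sharpness, failure of consistency

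We need two constructions. The first is a variant of Whitney's example [19]. Sums of functions of one variable were used for such examples in [8], and Cantor sets of positive measure in [1].

An *$N$-adic interval of generation $j$* is an interval $[iN^{-j},(i+1)N^{-j}]\subset[0,1]$ with integer $i$.

**Lemma 5.12.** Let $q\ge2$ and $N=4^q$. There is a function

$$W_q(x)=\sum_{i=1}^q4^{i-1}V(x_i),\qquad 0\le W_q\le1,$$

that is $k$-smooth for every $k<q$ and vanishes at exactly one point $x^*$, which lies in $[0,1]^q$. The function $V$ is constant on $(-\infty,0]$ and on $[1,\infty)$.

To each $N$-adic interval $I$ corresponds a cube $Q_I\subset[0,1]^q$ of side at most $|I|^{1/q}$, with $W_q(Q_I)=I$. The cubes are nested as the intervals are. Every value in $I$ is attained at the centre of a ball of radius $|I|^{1/q}/8$ contained in $Q_I$.

**Proof.** Put $l_j=4^{-j}(j+2)/(2j+2)$. Starting from $[0,1]$, replace each interval of length $l_{j-1}$ by four closed subintervals of length $l_j$, separated by three gaps of length

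$$h_j=\frac{4^{1-j}}{6j(j+1)} .$$

Let $e_j$ equal $1,0,3,2$ on these four subintervals, in this order. Extend it across all gaps using a fixed strictly monotone smooth transition that is flat at its ends. Extend it by constants outside $[0,1]$.

The Hölder norm of order $k$ of $e_j$ is at most $Ch_j^{-k}$. Hence $V=\sum_{j\ge1}N^{-j}e_j$ is $k$-smooth for $k<q$. We have

$$W_q(x)=\sum_{j\ge1}N^{-j}D_j(x),\qquad D_j(x)=\sum_{i=1}^q4^{i-1}e_j(x_i)\in[0,N-1].$$

On a product of $q$ intervals of length $l_j$, the functions $D_1,\dots,D_j$ are constant integers, and each string of digits occurs exactly once. This assigns a cube $Q_I$ to each interval $I$ of generation $j$, with $W_q(Q_I)\subset I$.

The left endpoint of $I$ is attained by choosing the second subinterval in every coordinate at all later steps. The right endpoint is attained by always choosing the third. The segment between these two points stays at distance at least $l_{j+1}\ge4^{-j}/8$ from the boundary of $Q_I$, and $W_q$ takes every value in $I$ on it.

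Finally, $W_q(x)=0$ forces the choice of the second subinterval at every step. ■

For $0\le t<t'\le1$, the lemma gives two facts about subsets of $[0,1]^q$:

$$\{t<W_q<t'\}\ \text{ contains a ball of radius }\ \kappa(t'-t)^{1/q}, \tag{6}$$

$$\rho_H(\{W_q=t\},\{W_q=t'\})\ge\kappa(t'-t)^{1/q}. \tag{7}$$

For (6), take $I\subset(t,t')$ with $|I|\ge(t'-t)/(3N)$. For (7), take $I\ni t$ with $(t'-t)/N\le|I|<t'-t$.

The second construction follows Kaufman [10].

**Lemma 5.13.** Let $qa>k\ge1$, let $M$ be an integer with $M^{qa-k}>2^k$, and put $N=M^q$. Suppose that points $P_\sigma\in R^2$ are indexed by the finite words $\sigma$ in $N$ letters, and that

$$|P_{\sigma i}-P_\sigma|\le CN^{-a|\sigma|}$$

for every letter $i$. Then there is a $k$-smooth map $K:R^q\to R^2$, linear in the family $(P_\sigma)$, that equals $P_\emptyset$ outside $(0,1)^q$. Its image contains the limit of $P_\sigma$ along every infinite word. The rest of its image lies in the segments $[P_\sigma,P_{\sigma i}]$.

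**Proof.** Let $Q_\emptyset=[0,1]^q$. Divide $Q_\sigma$ into $N$ equal cubes, and let $Q_{\sigma i}$ be concentric with the $i$-th one and have half its side. Let $\chi_{\sigma i}$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to 1 on $Q_{\sigma i}$ and supported in the interior of that $i$-th cube. Put

$$K=P_\emptyset+\sum_{\sigma,i}(P_{\sigma i}-P_\sigma)\chi_{\sigma i}.$$

The terms with $|\sigma|=j$ have disjoint supports. Their sum has Hölder norm of order $k$ at most $CM^{-qaj}(2M)^{kj}$, which is summable in $j$.

A point of infinitely many cubes $Q_\sigma$ is mapped to the corresponding limit. A point whose last cube is $Q_\sigma$ is mapped into one of the segments $[P_\sigma,P_{\sigma i}]$. ■

Call a program *Gaussian of smoothness $k$* if $X$ is a box, $p=0$, and the vector of integrands is $u(x)+\theta\psi(x)$, where $u,\psi$ are $k$-smooth and $\theta\sim N(0,1)$. Such a program satisfies C. Its sampling error is $y_s=\bar\theta_s\psi$, where $\bar\theta_s$ is the sample mean.

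**Theorem 5.14.** Let $n\ge2$, $0\le m<n$ and $k\ge1$, with $k\ge(d+1)/2$ if $m\ge2$. Take $\alpha,\beta$ from S if $k\ge d$, and otherwise from A or B according as $m=0$ or $m\ge1$.

For every $\alpha'>\alpha$ there are a Gaussian program of smoothness $k$, a box $\Pi\subset\Lambda$ and $\kappa>0$ with the following properties. Let $\lambda$ be uniform on $\Pi$ and independent of the sample. Then for all large $s$:

1) $P\{|F_s^*-F^*|\ge\kappa s^{-\alpha'/2}\}\ge\kappa$;

2) every estimator of the optimal value has error at least $\kappa s^{-\alpha'/2}$ with probability at least $\kappa$, under at least one of the laws $N(0,1)$ and $N(s^{-1/2},1)$ of $\theta$.

For every $\beta'>\beta$, the same holds for the ε-optimal set and the Hausdorff distance, with $\beta'$ in place of $\alpha'$ and possibly another program.

**Proof.** We construct examples in which, for all small $|\zeta|$,

$$|F^*(\zeta\psi)-F^*|\ge\kappa|\zeta|^{\alpha'},\quad\text{respectively}\quad \rho_H(X^*_\varepsilon(\zeta\psi),X^*_\varepsilon)\ge\kappa|\zeta|^{\beta'}, \tag{8}$$

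on a subset of $\Pi$ of measure at least $\kappa$. Taking $\zeta=\bar\theta_s$ then gives 1).

For 2), take $\zeta=s^{-1/2}$ and a parameter satisfying (8). No estimate can be closer to both targets than half their distance. The two laws of the sample have total variation distance less than $0.4$. The two error probabilities therefore sum to at least $0.6$. Integration over $\lambda$ gives 2).

An example can be enlarged by a new variable $x_i\in[0,1]$ and a deterministic equation $x_i=c_i$, without changing the errors. So in case B it is enough to treat $m=1$, $n=d$.

*Exponent one.* Take $f_0=(1+\theta)(1+x_1)$ on the unit cube, deterministic equations on $m$ other coordinates, and $\varepsilon\in(1/4,1/2)$. The perturbed value is $1+\zeta$, and the ε-optimal set is cut out by $x_1\le\varepsilon/(1+\zeta)$. This proves (8) whenever the exponent in question equals one.

*Sets, $m=0$ and $k<n$.* Take $f_0=(1+\theta)W_n$ on the unit cube and $\varepsilon\in(1/4,1/2)$. The perturbed set is $\{W_n\le\varepsilon/(1+\zeta)\}$. Apply (6).

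*Sets, $m=1$ and $d-1\le k<d$.* Take $f_0=0$ and $g=W_d-\theta$ on the unit cube, with $c\in(1/4,3/4)$. The perturbed set is $\{W_d=c+\zeta\}$. Apply (7).

*Values, $m=1$ and $k<d$.* Fix $a\in(k/d,1)$. We first show that every function $v$ on $[0,1]$ that is Hölder with exponent $a$ is the value function of a $k$-smooth problem.

Use Lemma 5.13 with $q=d$, and identify words with $N$-adic intervals $I_\sigma$. Let $\sigma^-$ be $\sigma$ without its last letter, with $\emptyset^-=\emptyset$. Put

$$P_\sigma=\big(\min I_\sigma,\ \max_{I_{\sigma^-}}v\big).$$

The increments satisfy the hypothesis of the lemma. The limits form the graph of $v$. The segment $[P_\sigma,P_{\sigma i}]$ lies over $I_\sigma$ at height at least $\max_{I_\sigma}v$. Hence for $(G,F_0)=K$,

$$\min\{F_0(x):x\in[0,1]^d,\ G(x)=c\}=v(c),\qquad 0\le c\le1 .$$

Take $f_0=F_0$ and $g=G-\theta$, so that the perturbation replaces $c$ by $c+\zeta$. Choose the Weierstrass function

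$$v(c)=\kappa_0\sum_{j\ge1}2^{-aj}\cos(2\pi2^jc),$$

with $\kappa_0>0$ so small that its oscillation is at most $1/2$. Its increments are bounded by $C|\zeta|^a$. By Parseval's identity, their mean square over the period $(1/4,3/4)$ is

$$2\kappa_0^2\sum_{j\ge1}4^{-aj}\sin^2(\pi2^j\zeta)\ge\kappa|\zeta|^{2a}.$$

For the inequality, keep only the term with $1/4<2^j|\zeta|\le1/2$. The two bounds together imply

$$|v(c+\zeta)-v(c)|\ge\kappa|\zeta|^a \tag{9}$$

on a subset of $(1/4,3/4)$ of measure at least $\kappa$. Choosing $a\le\alpha'$ gives (8).

*Sets, $m=1$ and $k<d-1$.* Extend the preceding example to $X=[0,3]\times[0,1]^{d-1}$. Let $\chi(x_1)\in[0,1]$ be smooth, equal to 0 for $x_1\le1$ and to 1 for $x_1\ge2$. Put $\tilde x=(x_1-2,x_2,\dots,x_{d-1})$ and

$$(G,F_0)(x)=K(x)+\chi(x_1)\,\big(x_d,\ W_{d-1}(\tilde x)\big).$$

This map is $k$-smooth because $k<d-1$. For $x_1\ge1$ we have $K=(0,\max v)$ and $F_0\ge\max v$. So the value function on $[0,1]$ is still $v$.

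Let $\varepsilon\in(1/2,1)$. The part of $X^*_\varepsilon$ in $\{x_1\ge2\}$ is

$$\{x_d=c,\ \ W_{d-1}(\tilde x)\le v(c)+\varepsilon-\max v\},$$

and the level on the right belongs to $(0,1)$. By (6), replacing $c$ by $c+\zeta$ moves $X^*_\varepsilon$ by at least $\kappa|v(c+\zeta)-v(c)|^{1/(d-1)}$. Choose $a$ with $a/(d-1)\le\beta'$ and apply (9). ■

The smoothness restriction for two or more equalities is necessary even for consistency.

**Theorem 5.15.** Let $2\le m<n$ and $1\le k<(d+1)/2$. There is a Gaussian program of smoothness $k$ that is feasible for every $c\in[0,1]^m$ and has the following property. For almost every $c\in[0,1]^m$, with probability one, all the sample problems are infeasible.

**Proof.** By adding deterministic equations, we may assume that $m=2$ and $n=d+1$. Let

$$\mathcal C=\Big\{\sum_{j\ge1}\xi_j4^{-j}:\ \xi_j\in\{0,1\}\Big\}.$$

Expansions in base 4 show that $2\mathcal C+\mathcal C=[0,1]$. On the other hand, $t\,\mathcal C+\mathcal C$ has measure zero for almost every $t$. This is Besicovitch's theorem on projections of the four-corner set $\mathcal C\times\mathcal C$; see [16].

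Apply Lemma 5.13 with $q=n$, $a=1/2$, and $M$ a large power of 16, so that $N=16^e$ for an integer $e$. Regard a letter as a string of $e$ pairs $(\xi_j,\xi_j')$ with $\xi_j,\xi_j'\in\{0,1\}^2$. Put

$$P_\sigma(\zeta)=\sum_{j\le e|\sigma|}4^{-j}\big((2+\zeta)\xi_j+\xi'_j\big).$$

The increments are $O(N^{-|\sigma|/2})$. We obtain $k$-smooth maps $K_\zeta$ that are affine in $\zeta$. Take $X=[0,1]^n$, $f_0=0$ and $g(x,\theta)=K_\theta(x)$. The true constraint map is $K_0$, and the sample map is $K_{\bar\theta_s}$.

The image of $K_\zeta$ contains $((2+\zeta)\mathcal C+\mathcal C)^2$, and the rest of it lies in countably many segments. So the image contains $[0,1]^2$ for $\zeta=0$, and it is null for almost every $\zeta$. By Fubini's theorem, for almost every $c$ the set $\{\zeta:c\in K_\zeta(X)\}$ is null. Each $\bar\theta_s$ has a density and therefore avoids this set almost surely. ■

With equalities we have proved sharpness of the exponents only, and we do not claim that the logarithmic factor in case B is optimal. Without equalities more can be said. The slow rate does not require special noise, and the condition $\ell>1/n$ in Theorem 4.11 is exact.

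**Theorem 5.16.** Let $n\ge2$, $X=[0,1]^n$ and $p=m=0$. Let $f_0$ be any integrand that satisfies C, has expectation $W_n$, and has

$$\operatorname{Var}\big(f_0(x,\theta)-f_0(x^*,\theta)\big)>0\qquad\text{for } x\ne x^* .$$

Put $\rho_s=\rho_H(X^*_{\varepsilon s},X^*_\varepsilon)$.

1) For every irrational $\varepsilon\in(0,1)$,

$$\lim_{t\downarrow0}\ \limsup_{s\to\infty}P\{s^{1/(2n)}\rho_s<t\}=0 .$$

2) For almost every $\varepsilon\in(0,1)$, the errors $\rho_s$ are not $O_P\big(s^{-1/(2n)}(\log s)^{1/n}\big)$.

**Proof.** Sample minimizers $x_s$ converge to $x^*$ in probability, and $y_s(x_s)\le F^*_s\le y_s(x^*)$. Tightness of $\sqrt s\,y_s$ in $C(X,R^1)$ therefore gives

$$F_s^*=y_s(x^*)+o_P(s^{-1/2}).$$

Let $N=4^n$, and let $I_j$ be the $N$-adic interval of generation $j$ containing the irrational number ε. The cubes $Q_{I_j}$ shrink to a point $\bar x$ with $W_n(\bar x)=\varepsilon$, so $\bar x\ne x^*$. Put $\zeta_s=y_s(x^*)-y_s(\bar x)$. Then $\sqrt s\,\zeta_s$ has a nondegenerate normal limit.

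For any sequence $j(s)\to\infty$, tightness shows that, uniformly in $x\in Q_{I_{j(s)}}$,

$$x\in X^*_{\varepsilon s}\iff W_n(x)\le\varepsilon+\zeta_s+o_P(s^{-1/2}). \tag{10}$$

To prove 1), let $j(s)$ grow so slowly that $\varepsilon+\zeta_s\in I_{j(s)}$ with probability tending to one. Choose an $N$-adic interval $I$ strictly between ε and $\varepsilon+\zeta_s/2$, with $|I|\ge|\zeta_s|/(6N)$. By (10), with probability tending to one, $Q_I$ is contained in one of $X^*_\varepsilon$, $X^*_{\varepsilon s}$ and is disjoint from the other. Then $\rho_s\ge\kappa|\zeta_s|^{1/n}$, and 1) follows.

To prove 2), fix an integer $M\ge2$ and put $k_j=\lceil\log_N(Mj)\rceil$. For uniform ε, the $k_j$ digits following the $j$-th digit all vanish with probability at least $1/(NMj)$. These events are independent along the sequence $j_1=1$, $j_{i+1}=j_i+k_{j_i}$. Since $j_i=O(i\log i)$, their probabilities have infinite sum. Thus, for almost every ε and every $M$,

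$$\varepsilon-\min I_j\le\frac{N^{-j}}{Mj}\qquad\text{for infinitely many } j .$$

For these $j$ take $s=(MjN^j)^2$, so that $\varepsilon-\min I_j\le s^{-1/2}$. Suppose that $\sqrt s\,\zeta_s<-2$ and that the remainder in (10) is at most $s^{-1/2}$. The probability of this event tends to a positive limit that does not depend on $M$.

On this event $Q_{I_j}$ misses $X^*_{\varepsilon s}$, but contains a ball of radius $4^{-j}/8$ centred in $X^*_\varepsilon$. Therefore

$$\Big(\frac{\sqrt s}{\log s}\Big)^{1/n}\rho_s\ \ge\ \frac18\Big(\frac{Mj}{\log s}\Big)^{1/n}\ \longrightarrow\ \frac18\Big(\frac{M}{2\log N}\Big)^{1/n}.$$

Since $M$ is arbitrary, 2) follows. ■

**Remark 5.17.** For $n\ge3$, consider the simple recourse model with concave quadratic costs

$$f_0(x,\theta)=\sum_{i=1}^n\Big(\max(x_i-\theta^{(i)},0)-\tfrac12x_i^2\Big),\qquad x\in[0,1]^n .$$

The function $V$ of Lemma 5.12, with $q=n$, has a continuous second derivative, and $V'(0)=V'(1)=0$. For small $\tau>0$, let the coordinates $\theta^{(i)}$ be independent with densities $1+\tau4^{i-1}V''$ on $[0,1]$. Integrating twice gives

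$$F_0(x)=\tau\,(W_n(x)-W_n(0)).$$

The densities are positive, so the variance condition holds. After rescaling, Theorem 5.16 applies for almost every $\varepsilon\in(0,\tau)$. Thus the rate $s^{-1/(2n)}$ occurs for a separable, weakly convex, piecewise quadratic integrand, with continuous densities arbitrarily close to the uniform one.
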